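# Higher order scrambled digital sequences attain the exact optimal rate uniformly in the dimension when the weights decay fast enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate integrals over $[0,1]^s$ by averaging over $N=b^m$ points of a digital net which is scrambled and then interlaced with factor $d$. For integrands with square integrable mixed derivatives up to order $\alpha\le d$ in each variable, Dick showed that the root mean square error (RMSE) is of order $N^{-\alpha-1/2}$, apart from a power of $\log N$ and a constant which both grow with $s$.

We construct a random digital sequence, depending only on the prime $b$ and on $d$, which removes both losses in weighted Sobolev spaces. If $\alpha<d$ and the product weights satisfy $\gamma_j=O(j^{-\beta})$ with $\beta>4\alpha$, then the RMSE is at most $CN^{-\alpha-1/2}$ times the norm, with $C$ independent of $s$ and $N$. If $\beta>4\alpha+2$, this holds for each fixed sequence produced by the construction.

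For $\alpha\le d$ and any $\beta>0$, the random sequence attains every exponent below $\min(\alpha,\beta/2)+1/2$, again uniformly in $s$. For $\gamma_j=j^{-\beta}$ with $0<\beta<\alpha$, no algorithm has the rate $N^{-\alpha-1/2}$ uniformly in $s$.

*Key words and phrases.* Digital sequences, randomized quasi-Monte Carlo, digit interlacing, strong tractability.

## 1. Introduction

We study the approximation of $I(f)=\int_{[0,1]^s}f(\mathbf x)\,d\mathbf x$ when $f$ is smooth and $s$ may be arbitrarily large. Suppose that $f$ has square integrable mixed derivatives up to order $\alpha$ in each variable. No randomized algorithm with $N$ function values has a worst-case RMSE of smaller order than $N^{-\alpha-1/2}$, even for $s=1$ [1, 12].

Dick [2, Theorem 10] showed that scrambled digital nets reach this rate up to a power of $\log N$ when their digits are interlaced with a factor $d\ge\alpha$. The erratum [3] withdraws the version of that theorem for a finite difference variation and proves it for a Sobolev norm, which we also use. Both the power of the logarithm and the constant grow with $s$.

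These two losses have been treated separately. Ullrich [17] proved the exact order $N^{-\alpha-1/2}$ for the randomized Frolov rule of Krieg and Novak [9], with a constant depending on $s$.

Bounds independent of $s$ are available in weighted spaces [14], where a weight $\gamma_j$ describes the importance of the $j$th variable. For $\gamma_j=j^{-\beta}$ with $\beta>1$, the interlaced scrambled polynomial lattice rules of Goda and Dick [6] attain the exponents below $\min(\alpha+1/2,\beta/2)$. The rate $N^{-\alpha-1/2+\varepsilon}$ is also known, uniformly in $s$ under conditions on the weights, for random lattice rules and periodic integrands [5, 10], and for medians of scrambled nets [13, 19]. All these bounds require $\varepsilon>0$.

We show that Dick's estimator, applied to a suitable sequence, attains $\varepsilon=0$ with a constant independent of $s$, provided that $d>\alpha$ and the weights decay fast enough. We know of no earlier equal weight rule with this property for $\alpha\geq2$.

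### 1.1. The algorithm

Fix a prime $b$ and $d\in\mathbb N$. Write the coordinates of $\mathbf z\in[0,1)^{ds}$ as $z_{j,r}=\sum_{a\ge1}z_{j,r,a}b^{-a}$, where $1\le j\le s$ and $1\le r\le d$. Interlacing maps $\mathbf z$ to the point with coordinates
$$\mathcal D_d(\mathbf z)_j=\sum_{a\ge1}\sum_{r=1}^d z_{j,r,a}\,b^{-r-(a-1)d}.$$
Let $\boldsymbol\Pi$ be Owen's nested uniform scrambling [11]. As in [2], the estimator is
$$\widehat I(f)=\frac1N\sum_{n=0}^{N-1}f\big(\mathcal D_d(\boldsymbol\Pi(\mathbf z_n))\big),\qquad N=b^m.\tag{1.1}$$

Only the choice of the points $\mathbf z_n$ is new. They form a generalized Niederreiter sequence [16] with two special features.

- The $d$ irreducible polynomials belonging to variable $j$ are the factors of $P_j(Q(x))$, for one fixed polynomial $Q$.
- The numerators are random, and are conditioned on an event of probability at least $1/2$.

The same sequence serves all $s$, $m$, $\alpha$ and all weights.

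### 1.2. The result

Let $\gamma_j=O(j^{-\beta})$, and let $\|f\|_{\alpha,\boldsymbol\gamma}$ be the weighted norm of Section 2.1. Theorem 9 and Corollary 10 give
$$\operatorname{Var}[\widehat I(f)]\le C\,N^{-2\alpha-1}\|f\|_{\alpha,\boldsymbol\gamma}^2\qquad\text{if }\alpha<d\text{ and }\beta>4\alpha,$$
with $C$ independent of $s$ and $m$. For $\alpha\le d$ and any $\beta>0$, they give all RMSE exponents below $\min(\alpha,\beta/2)+1/2$. This exceeds the exponent of [6] whenever $\beta<2\alpha+1$, and parallels the periodic result of [10].

The obstacle to the exact order is the following. The usual bound on the quality parameter of a Niederreiter sequence loses a factor of about $j^d$ for variable $j$. Random matrices reduce this to about $j$, but the union bound over all shapes of elementary intervals then costs powers of $m$.

For our polynomials, the deficiency of a shape is a periodic function of the shape (Lemma 4). The union bound therefore only has to run over one period. This leaves a factor of about $j^2$, for every $d$, and no power of $m$.

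Several ingredients come from earlier work.

- Excluding low frequencies from a random dual lattice is the device of [5, 10].
- Our random bases correspond to the diagonal blocks in Suzuki's coarse scrambling [15], except that we reuse one block at all levels.
- Thinning the polynomials to keep the mean gain bounded is due to Ye, Zhu and Pan [19].
- Interlacing beyond the smoothness was used in [7] to obtain the optimal logarithmic factor for deterministic rules.

Section 2 fixes the notation and defines the sequence. Section 3 contains the variance bounds, and Section 4 discusses them. Appendix A constructs the polynomials, and Appendix B proves the estimate for the Walsh coefficients.

## 2. Background and notation

Unless stated otherwise, $C$ denotes a positive constant depending only on $b$ and $d$. For a vector $\mathbf l$ of nonnegative integers, $|\mathbf l|$ is the sum of its entries and $|\mathbf l|_\infty$ is the largest entry. We put
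$$w_j=j(1+\log j)^2,\qquad v_j=j^2(1+\log j)^5.$$
Note that $1\le w_j\le v_j$ and $\sum_j1/w_j<\infty$.

### 2.1. Weighted Sobolev spaces

For $\alpha\in\mathbb N$, let $H_s^\alpha$ consist of the functions whose weak derivatives $\partial^{\boldsymbol\nu}f$, $\boldsymbol\nu\in\{0,\dots,\alpha\}^s$, belong to $L_2([0,1]^s)$. For $\emptyset\ne u\subseteq\{1,\dots,s\}$, let $f_u$ be the integral of $f$ over the variables outside $u$, and set
$$|f|_{u,\alpha}^2=\sum_{\boldsymbol\nu\in\{1,\dots,\alpha\}^u}\|\partial^{\boldsymbol\nu}f_u\|_{L_2}^2 .$$
Given weights $\gamma_j>0$, define
$$\|f\|_{\alpha,\boldsymbol\gamma}^2=|I(f)|^2+\sum_{u\ne\emptyset}|f|_{u,\alpha}^2\prod_{j\in u}\gamma_j^{-1}.$$
If all weights equal one, this is the norm in [3, equation (14)].

### 2.2. Walsh functions and scrambling

We write $\operatorname{wal}_{\mathbf k}$ for the Walsh functions in base $b$; see [4]. Let $B_0=\{0\}$ and $B_l=\{b^{l-1},\dots,b^l-1\}$ for $l\ge1$.

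A *shape* is an array $\mathbf l=(\mathbf l_j)_j$ with $\mathbf l_j=(l_{j,1},\dots,l_{j,d})\in\mathbb N_0^d$ whose support $u(\mathbf l)=\{j:\mathbf l_j\neq\mathbf 0\}$ is finite. In dimension $s$ we use the shapes with $u(\mathbf l)\subseteq\{1,\dots,s\}$ and put $B_{\mathbf l}=\prod_{j,r}B_{l_{j,r}}$.

For $\mathbf k\in\mathbb N_0^{ds}$, let $\psi_{\mathbf k}$ be the Walsh function on $[0,1]^s$ with $\psi_{\mathbf k}\circ\mathcal D_d=\operatorname{wal}_{\mathbf k}$. Let $\Delta_{\mathbf l}$ be the orthogonal projection onto the span of $\{\psi_{\mathbf k}:\mathbf k\in B_{\mathbf l}\}$, and set $\sigma_{\mathbf l}(f)=\|\Delta_{\mathbf l}f\|_{L_2}$. The operator $\Delta_{\mathbf l}$ is the tensor product of the univariate projections $\Delta_{\mathbf l_j}$, and $\Delta_{\mathbf 0}$ is integration.

**Lemma 1.** *Let $\mathbf z_0,\dots,\mathbf z_{N-1}$ be a fixed digital net. Let $\Gamma_{\mathbf l}$ be the proportion of those $\mathbf k\in B_{\mathbf l}$ which lie in its dual net, that is, which satisfy $\operatorname{wal}_{\mathbf k}(\mathbf z_n)=1$ for all $n$. For $f\in L_2([0,1]^s)$, the estimator (1.1) is unbiased and*
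$$\operatorname{Var}[\widehat I(f)]=\sum_{\mathbf l\ne\mathbf 0}\Gamma_{\mathbf l}\,\sigma_{\mathbf l}^2(f).$$

*Proof.* This is [3, Lemma 3.1]. There $\Gamma_{\mathbf l}$ is the mean over $n,n'$ of a kernel which equals the mean of $\operatorname{wal}_{\mathbf k}(\mathbf z_n)\overline{\operatorname{wal}_{\mathbf k}(\mathbf z_{n'})}$ over $\mathbf k\in B_{\mathbf l}$. The two definitions agree because $N^{-1}\sum_n\operatorname{wal}_{\mathbf k}(\mathbf z_n)$ is the indicator of the dual net. $\square$

### 2.3. The digital sequence

The following lemma is proved in Appendix A.

**Lemma 2.** *There are a monic $Q\in\mathbb F_b[x]$ of degree $d$ and pairwise distinct monic irreducible $P_1,P_2,\ldots\in\mathbb F_b[x]$ with the following properties. Put $e_j=\deg P_j$ and $q_j=b^{e_j}$.*

1. *We have $w_j\le q_j\le Cw_j$, and hence $e_j\le C(1+\log j)$.*
2. *The polynomial $P_j$ has a root $\lambda_j\in\mathbb F_{q_j}$ for which $Q(x)=\lambda_j$ has $d$ distinct solutions $\xi_{j,1},\dots,\xi_{j,d}\in\mathbb F_{q_j}$.*
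3. *The minimal polynomials $p_{j,r}$ of the $\xi_{j,r}$ have degree $e_j$ and are pairwise distinct, and $R_j:=P_j\circ Q=\prod_{r=1}^dp_{j,r}$.*

The purpose of this choice is the identity
$$R_i(\xi_{j,r})=P_i(\lambda_j)\ne0\qquad(i\ne j),\tag{2.1}$$
whose right side does not depend on $r$.

For each pair $(j,r)$, choose independently a uniformly distributed ordered basis $\omega_{j,r,1},\dots,\omega_{j,r,e_j}$ of $\mathbb F_{q_j}$ over $\mathbb F_b$. Let $W_{j,r}(c)$ be the span of its first $c$ elements.

Write $a\ge1$ as $a=(\rho-1)e_j+c$ with $1\le c\le e_j$. Let $F_{j,r,a}=G/p_{j,r}^{\rho}$, where $G\in\mathbb F_b[x]$ is the unique polynomial of degree less than $e_j$ such that
$$(R_j^{\rho}F_{j,r,a})(\xi_{j,r})=\omega_{j,r,c}.$$
It exists because $G\mapsto G(\xi_{j,r})$ is a bijection onto $\mathbb F_{q_j}$ and $R_j/p_{j,r}$ does not vanish at $\xi_{j,r}$.

Row $a$ of the generating matrix $C_{j,r}$ consists of the coefficients of $x^{-1},x^{-2},\dots$ in the Laurent expansion of $F_{j,r,a}$. Each column has finitely many nonzero entries. Coordinate $(j,r)$ of $\mathbf z_n$ has the digit vector $C_{j,r}\vec n$, where $\vec n$ is the digit vector of $n$.

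Let $V_{j,r}(l)$ be the $\mathbb F_b$-span of $F_{j,r,1},\dots,F_{j,r,l}$. For $l=(\rho-1)e_j+c$ with $1\le c\le e_j$, induction on $\rho$ gives
$$V_{j,r}(l)=\big\{F=G/p_{j,r}^\rho:\ \deg G<\rho e_j,\ (R_j^\rho F)(\xi_{j,r})\in W_{j,r}(c)\big\}.\tag{2.2}$$
By uniqueness of partial fractions, the sum $V(\mathbf l)=\sum_{j,r}V_{j,r}(l_{j,r})$ is direct and has dimension $|\mathbf l|$. Let $V^\circ(\mathbf l)$ consist of its elements whose $(j,r)$ component lies outside $V_{j,r}(l_{j,r}-1)$ whenever $l_{j,r}\ge1$.

Put $\deg(G/D)=\deg G-\deg D$ and $\deg0=-\infty$, and let
$$U_m=\{F\in\mathbb F_b(x):\deg F<-m\}.$$
Using the digits of $\mathbf k$ as coefficients of the $F_{j,r,a}$ identifies $B_{\mathbf l}$ with $V^\circ(\mathbf l)$. The index $\mathbf k$ is in the dual of the first $b^m$ points exactly when the coefficients of $x^{-1},\dots,x^{-m}$ in the corresponding function vanish. Hence
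$$\Gamma_{\mathbf l}=\frac{|V^\circ(\mathbf l)\cap U_m|}{|V^\circ(\mathbf l)|}.\tag{2.3}$$

## 3. Variance of the estimator

In view of Lemma 1, we estimate first $\Gamma_{\mathbf l}$ and then $\sigma_{\mathbf l}(f)$.

### 3.1. The gain coefficients

In this subsection, $\mathbb P$ and $\mathbb E$ refer to the independent uniform bases. By Lemma 2, the constant
$$A=\prod_{j\ge1}(1-1/q_j)^{-d}$$
is finite.

Define the *deficiency* $\tau(\mathbf l)$ as the least integer $t\ge0$ such that $V(\mathbf l)\cap U_{|\mathbf l|+t}=\{0\}$. It exists because $V(\mathbf l)$ is finite.

**Lemma 3.** *For $\mathbf l\ne\mathbf 0$, $m\ge0$ and real $T\ge1$,*
$$\mathbb E[\Gamma_{\mathbf l}]\le Ab^{-m},\qquad \mathbb P\big(b^{\tau(\mathbf l)}>T\big)\le Ab/T.$$

*Proof.* Choose the bases, and then choose $F$ uniformly from $V^\circ(\mathbf l)$. By (2.3), $\mathbb E[\Gamma_{\mathbf l}]$ is the probability that $F\in U_m$.

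The components of $F$ are independent. Consider one with $l_{j,r}=(\rho-1)e_j+c\ge1$, where $1\le c\le e_j$. Given the basis, the value tested in (2.2) is uniform on $W_{j,r}(c)\setminus W_{j,r}(c-1)$. Averaged over the basis, it is therefore uniform on $\mathbb F_{q_j}^*$. Given this value, the component is uniform among the fractions having that value. So it is uniform on the reduced proper fractions with denominator $p_{j,r}^\rho$.

Let $D$ be the product of these denominators. By the Chinese remainder theorem, $F$ is uniform on the reduced proper fractions $G/D$. There are at least $b^{\deg D}/A$ of them. At most $b^{\deg D-m}$ nonzero polynomials $G$ satisfy $\deg G<\deg D-m$. This proves the first bound.

The set $V(\mathbf l)\setminus\{0\}$ is the disjoint union of the sets $V^\circ(\mathbf l^*)$ with $\mathbf 0\ne\mathbf l^*\le\mathbf l$. By the first bound, the expected number of its elements in $U_{|\mathbf l|+t}$ is at most $Ab^{-t}$. Thus $\mathbb P(\tau(\mathbf l)>t)\le Ab^{-t}$ for integers $t\ge0$. Take $t=\lfloor\log_bT\rfloor$. $\square$

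For a shape $\mathbf l$ with support $u$ and for $j\in u$, put
$$h_j=\Big\lfloor\frac{\min_rl_{j,r}}{e_j}\Big\rfloor,\qquad l'_{j,r}=l_{j,r}-h_je_j,\qquad \mu_j=\prod_{i\in u\setminus\{j\}}P_i(\lambda_j)^{h_i}\in\mathbb F_{q_j}^*.$$
We call $\big(u,(\mathbf l'_j)_{j\in u},(\mu_j)_{j\in u}\big)$ the *type* of $\mathbf l$. It does not depend on the bases. The next lemma is the main step of the paper.

**Lemma 4.** *For every choice of the bases, shapes of the same type have the same deficiency.*

*Proof.* Throughout, $j$ ranges over $u$. Put
$$\rho_{j,r}=\lceil l_{j,r}/e_j\rceil,\qquad \rho'_{j,r}=\lceil l'_{j,r}/e_j\rceil=\rho_{j,r}-h_j.$$
Let $c_{j,r}\in\{0,\dots,e_j-1\}$ be the common residue of $l_{j,r}$ and $l'_{j,r}$ modulo $e_j$.

Fix $t\ge0$. By (2.2) and partial fractions, a rational function $F$ belongs to $V(\mathbf l)\cap U_{|\mathbf l|+t}$ if and only if

- $\deg F<-|\mathbf l|-t$;
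- $F\prod_{j,r}p_{j,r}^{\rho_{j,r}}$ is a polynomial;
- $(R_j^{\rho_{j,r}}F)(\xi_{j,r})\in W_{j,r}(c_{j,r})$ whenever $c_{j,r}\ne0$.

In the last condition the other partial fractions of $F$ do not contribute, since they are regular at $\xi_{j,r}$ and $R_j(\xi_{j,r})=0$.

Set $H=F\prod_jR_j^{h_j}$. The multiplier has degree $\sum_jde_jh_j=|\mathbf l|-|\mathbf l'|$. Moreover, (2.1) gives
$$(R_j^{\rho'_{j,r}}H)(\xi_{j,r})=\mu_j\,(R_j^{\rho_{j,r}}F)(\xi_{j,r}).$$
The three conditions are therefore equivalent to

- $\deg H<-|\mathbf l'|-t$;
- $H\prod_{j,r}p_{j,r}^{\rho'_{j,r}}$ is a polynomial;
- $(R_j^{\rho'_{j,r}}H)(\xi_{j,r})\in\mu_jW_{j,r}(c_{j,r})$ whenever $c_{j,r}\ne0$.

These conditions involve only $t$, the bases and the type. The deficiency is the least $t\ge0$ for which they force $H=0$. $\square$

Let $\delta(\mathbf l_j)=\max\big(1,\max_rl_{j,r}-\min_rl_{j,r}\big)$. For a constant $K\ge1$, define
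$$T_1(\mathbf l)=\prod_{j\in u(\mathbf l)}Kv_j\,\delta(\mathbf l_j)^{d+1},\qquad T_2(\mathbf l)=\prod_{j\in u(\mathbf l)}Kw_j\,|\mathbf l_j|_\infty^{d+1},$$
and put $T(\mathbf l)=\min(T_1(\mathbf l),T_2(\mathbf l))$.

**Definition 5.** The sequence is *admissible* if $b^{\tau(\mathbf l)}\le T(\mathbf l)$ for all shapes $\mathbf l\neq\mathbf 0$.

**Lemma 6.** *There is $K=K(b,d)$ such that the sequence is admissible with probability at least $1/2$.*

*Proof.* The sum $Z=\sum_{\mathbf o\in\mathbb N_0^d}\max(1,|\mathbf o|_\infty)^{-d-1}$ is finite. By Lemma 3, the probability that $b^{\tau(\mathbf l)}>T_2(\mathbf l)$ for some $\mathbf l$ is at most
$$Ab\sum_{\mathbf l\ne\mathbf 0}\frac1{T_2(\mathbf l)}\le Ab\Big[\prod_{j\ge1}\Big(1+\frac Z{Kw_j}\Big)-1\Big].$$

Since $\delta(\mathbf l_j)=\delta(\mathbf l_j')$, the number $T_1(\mathbf l)$ depends only on the type. By Lemma 4, so does the event $b^{\tau(\mathbf l)}>T_1(\mathbf l)$. We may thus apply Lemma 3 to one shape of each type.

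For $j\in u$, a type specifies three things:

- the minimum of $\mathbf l_j'$, which has $e_j$ possible values;
- the vector $\mathbf o\in\mathbb N_0^d$ obtained by subtracting this minimum from all entries;
- the element $\mu_j$, which has fewer than $q_j$ possible values.

Hence the probability that one of these events occurs is at most
$$Ab\Big[\prod_{j\ge1}\Big(1+\frac{Ze_jq_j}{Kv_j}\Big)-1\Big].$$
Lemma 2 gives $e_jq_j/v_j\le C/w_j$. Both bounds therefore tend to zero as $K\to\infty$. $\square$

We fix such a $K$. A *random admissible sequence* is a sequence with the distribution of Section 2.3, conditioned on admissibility.

**Lemma 7.** *Let $\mathbf l\ne\mathbf 0$, $N=b^m$ and $\theta\ge0$. Then*
$$\mathbb E[\Gamma_{\mathbf l}\mid\text{admissible}]\le2A\,N^{-2\theta-1}\,b^{2\theta|\mathbf l|}\,T(\mathbf l)^{2\theta}.\tag{3.1}$$
*Every admissible sequence satisfies*
$$\Gamma_{\mathbf l}\le b\,2^{d|u(\mathbf l)|}N^{-2\theta-1}\,b^{2\theta|\mathbf l|}\,T(\mathbf l)^{2\theta+1}.\tag{3.2}$$

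*Proof.* If $b^{|\mathbf l|}T(\mathbf l)\le N$, admissibility gives $V(\mathbf l)\cap U_m=\{0\}$, so $\Gamma_{\mathbf l}=0$. We may therefore assume that $b^{|\mathbf l|}T(\mathbf l)>N$. It then suffices to treat $\theta=0$, and (3.1) follows from Lemmas 3 and 6.

For (3.2), put $k=\lfloor\log_b(N/T(\mathbf l))\rfloor<|\mathbf l|$. If $k<0$, the claim follows from $\Gamma_{\mathbf l}\le1$.

If $k\ge0$, repeatedly subtract one from a largest entry of some nonzero $\mathbf l_j$, until a shape $\mathbf l^*$ with $|\mathbf l^*|=k$ is reached. Such a step increases neither $\delta(\mathbf l_j)$ nor $|\mathbf l_j|_\infty$. All factors in $T_1$ and $T_2$ are at least one, so $T(\mathbf l^*)\le T(\mathbf l)$.

It follows that $b^{|\mathbf l^*|}T(\mathbf l^*)\le N$, and hence $V(\mathbf l^*)\cap U_m=\{0\}$. Consequently $\dim(V(\mathbf l)\cap U_m)\le|\mathbf l|-k$. Since $|V^\circ(\mathbf l)|\ge2^{-d|u(\mathbf l)|}b^{|\mathbf l|}$, formula (2.3) yields
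$$\Gamma_{\mathbf l}\le2^{d|u(\mathbf l)|}b^{-k}\le b\,2^{d|u(\mathbf l)|}\,T(\mathbf l)/N.\qquad\square$$

### 3.2. The decay of the Walsh coefficients

A bound on each $\sigma_{\mathbf l}(f)$ separately would reintroduce logarithms on summation. We therefore bound the whole sum, with a constant of product form. The proof is in Appendix B.

**Lemma 8.** *Let $f\in H^\alpha_s$, $\emptyset\ne u\subseteq\{1,\dots,s\}$ and $L\ge0$.*

*(i) If $1\le\alpha<d$, then, with $C=C(b,d,L)$,*
$$\sum_{\mathbf l:\,u(\mathbf l)=u}b^{2\alpha|\mathbf l|}\sigma_{\mathbf l}^2(f)\prod_{j\in u}\delta(\mathbf l_j)^L\le C^{|u|}|f|_{u,\alpha}^2 .$$

*(ii) If $1\le\alpha\le d$ and $0<\theta<\alpha$, then, with $C=C(b,d,L,\theta)$,*
$$\sum_{\mathbf l:\,u(\mathbf l)=u}b^{2\theta|\mathbf l|}\sigma_{\mathbf l}^2(f)\prod_{j\in u}|\mathbf l_j|_\infty^L\le C^{|u|}|f|_{u,\alpha}^2 .$$

### 3.3. Convergence rate

**Theorem 9.** *Let $b$ be prime, let $d,s\in\mathbb N$ and let $N=b^m$ with $m\ge0$. Form the estimator (1.1) from a random admissible sequence and an independent scrambling. It is unbiased for $f\in L_2([0,1]^s)$ and satisfies the following bounds.*

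*(i) If $1\le\alpha<d$ and $f\in H_s^\alpha$, then*
$$\operatorname{Var}[\widehat I(f)]\le N^{-2\alpha-1}\sum_{u\ne\emptyset}|f|_{u,\alpha}^2\prod_{j\in u}\big(Cv_j^{2\alpha}\big).$$

*(ii) If $1\le\alpha\le d$, $0<\theta<\alpha$ and $f\in H_s^\alpha$, then*
$$\operatorname{Var}[\widehat I(f)]\le N^{-2\theta-1}\sum_{u\ne\emptyset}|f|_{u,\alpha}^2\prod_{j\in u}\big(Cw_j^{2\theta}\big).$$

*(iii) If $f\in L_2([0,1]^s)$, then $\operatorname{Var}[\widehat I(f)]\le C\operatorname{Var}[f]/N$.*

*For any fixed admissible sequence, with only the scrambling random, (i) and (ii) hold with $v_j^{2\alpha+1}$ and $w_j^{2\theta+1}$ in place of $v_j^{2\alpha}$ and $w_j^{2\theta}$. The constant $C$ depends only on $b$ and $d$, and in (ii) also on $\theta$.*

*Proof.* By Lemma 1, the estimator is unbiased given the sequence. Its variance is therefore the mean of its conditional variance, and (3.1) gives
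$$\operatorname{Var}[\widehat I(f)]\le2A\,N^{-2\theta-1}\sum_{u\neq\emptyset}\ \sum_{\mathbf l:\,u(\mathbf l)=u}b^{2\theta|\mathbf l|}\,T(\mathbf l)^{2\theta}\sigma_{\mathbf l}^2(f)$$
for every $\theta\ge0$.

For (i), take $\theta=\alpha$, use $T\le T_1$, and apply Lemma 8(i) with $L=2\alpha(d+1)$. For (ii), use $T\le T_2$ and apply Lemma 8(ii) with $L=2\theta(d+1)$. In both cases the factor $2A$ is absorbed into $C^{|u|}$, since $u\ne\emptyset$. For (iii), take $\theta=0$ and use Parseval's identity.

For a fixed sequence, use (3.2) instead of (3.1), with $L=(2\alpha+1)(d+1)$ or $L=(2\theta+1)(d+1)$, respectively. $\square$

**Corollary 10.** *Let $1\le\alpha\le d$ and $\gamma_j=O(j^{-\beta})$ with $\beta>0$. For a random admissible sequence, the bound*
$$\operatorname{Var}[\widehat I(f)]^{1/2}\le C\,N^{-\theta-1/2}\|f\|_{\alpha,\boldsymbol\gamma}$$
*holds for all $s$, all $N=b^m$ and all $f\in H_s^\alpha$, with $C=C(b,d,\theta,\boldsymbol\gamma)$, in each of the following cases:*

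1. *$\theta=\alpha<d$ and $\beta>4\alpha$;*
2. *$0<\theta<\min(\alpha,\beta/2)$.*

*For a fixed admissible sequence, it holds if $\theta=\alpha<d$ and $\beta>4\alpha+2$, and also if $0<\theta<\min(\alpha,(\beta-1)/2)$.*

*Proof.* In the first case, the sum in Theorem 9(i) is at most
$$\|f\|_{\alpha,\boldsymbol\gamma}^2\prod_{j\ge1}\max\big(1,C\gamma_jv_j^{2\alpha}\big).$$
Since $\gamma_jv_j^{2\alpha}\to0$, only finitely many factors differ from one. The other cases follow in the same way. $\square$

The rate in the first case is optimal, by the lower bound [1, 12] for functions of $x_1$ alone.

### 3.4. A necessary condition on the weights

The decay exponent $\beta$ has to grow linearly with $\alpha$, whatever algorithm is used. We show this by Bakhvalov's averaging method [1] and a rank argument.

**Proposition 11.** *Let $1\ge\gamma_1\ge\gamma_2\ge\dots>0$ and $s\ge2N$. Suppose that a randomized algorithm $\mathcal A$, possibly adaptive, uses at most $N$ function values and satisfies*
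$$\mathbb E|\mathcal A(f)-I(f)|^2\le\varepsilon^2\|f\|_{\alpha,\boldsymbol\gamma}^2\qquad\text{for all }f\in H^\alpha_s.$$
*Then $\varepsilon\ge c_\alpha\gamma_{2N}N^{-1/2}$, where $c_\alpha>0$ depends only on $\alpha$. In particular, the rate $N^{-\alpha-1/2}$ can hold uniformly in $s$ only if $\gamma_j=O(j^{-\alpha})$.*

*Proof.* Let $X$ be a standard Gaussian element of the real Hilbert space of Hermitian $2N\times2N$ matrices, with the Frobenius inner product. Put
$$y(\mathbf x)=(e^{2\pi\mathrm ix_j})_{j\le2N},\qquad f(\mathbf x)=y(\mathbf x)^*Xy(\mathbf x).$$
Then $I(f)=\operatorname{tr}X$. Only two-element sets $u$ contribute to $|f|_{u,\alpha}$, so $\mathbb E\|f\|_{\alpha,\boldsymbol\gamma}^2\le C_\alpha N^2\gamma_{2N}^{-2}$.

Fix the internal randomness of $\mathcal A$. The algorithm observes inner products $\langle X,y_ny_n^*\rangle$ for at most $N$ successively chosen vectors $y_n$. Given these observations, $X$ is Gaussian, and its covariance is the projection onto the orthogonal complement of the matrices $y_ny_n^*$.

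Let $P$ be the orthogonal projection onto the vectors orthogonal to all $y_n$. It has rank at least $N$, and it is orthogonal to every $y_ny_n^*$. The conditional variance of $\operatorname{tr}X$ is therefore at least $(\operatorname{tr}P)^2/\langle P,P\rangle\ge N$.

Averaging over $X$ and the internal randomness gives $N\le\varepsilon^2C_\alpha N^2\gamma_{2N}^{-2}$. The last assertion follows from this and the monotonicity of the weights. $\square$

## 4. Discussion

For $d>\alpha$ and sufficiently decaying weights, Theorem 9 removes both the logarithm and the dependence on $s$ from [2, Theorem 10]. The estimator is still an unbiased equal weight average, and it is extensible in $m$ and $s$. The theorem also applies to weights which are not of product form, since it bounds the contribution of each set $u$ separately. Integrands with smoothness $\alpha>d$ are covered by part (ii), because $|f|_{u,d}\le|f|_{u,\alpha}$.

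Admissibility imposes infinitely many conditions, but for given $s$ and $m$ the proof uses only finitely many. These are $V(\mathbf l)\cap U_m=\{0\}$ for the shapes supported in $\{1,\dots,s\}$ with $b^{|\mathbf l|}T(\mathbf l)\le N$. The number of such shapes is at most
$$N\sum_{\mathbf l}\frac{b^{-|\mathbf l|}}{T(\mathbf l)}\le N\prod_{j\ge1}\Big(1+\frac{2^d}{w_j}\Big)=CN.$$
Each condition is a rank test for a matrix of size at most $m\times m$. One can therefore draw bases until all tests are passed, which takes at most two trials on average. Theorem 9 then holds for this $s$ and $m$.

We have not shown that the exponent $4\alpha$ is best possible. For weights $\gamma_j=j^{-\beta}$ with $\alpha\le\beta\le4\alpha$, our results do not decide whether an estimator of the form (1.1) can have the exact order uniformly in $s$. For $d=\alpha$ we obtain only the exponents below $\alpha+1/2$. The constants have not been optimized and may be large.

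## Appendix A: Proof of Lemma 2

Write $d=b^cd'$ with $b\nmid d'$. Put $\Lambda(x)=x^{b^c}-x$ if $c\ge1$ and $\Lambda(x)=x$ if $c=0$. Then $Q=\Lambda^{d'}$ is monic of degree $d$. Choose a positive multiple $e_0$ of $\max(c,1)$ such that $d'$ divides $b^{e_0}-1$.

Let $e$ be a multiple of $e_0$, let $q=b^e$, and let $Y\subseteq\mathbb F_q$ be the kernel of the trace onto $\mathbb F_{b^{e_0}}$. It has $q/b^{e_0}$ elements. It is invariant under multiplication by the $d'$th roots of unity, which lie in $\mathbb F_{b^{e_0}}$.

Every element of $Y$ has exactly $b^c$ preimages under $\Lambda$ in $\mathbb F_q$. This is trivial for $c=0$. For $c\ge1$, the additive map $\Lambda$ has kernel $\mathbb F_{b^c}$, and its image is the kernel of the trace onto $\mathbb F_{b^c}$, which contains $Y$.

Thus, for $\eta\in Y\setminus\{0\}$, the equation $Q(x)=\eta^{d'}$ has $d$ distinct solutions in $\mathbb F_q$. There are $(|Y|-1)/d'$ values $\lambda=\eta^{d'}$, and at most $2\sqrt q$ of them lie in proper subfields of $\mathbb F_q$. Each minimal polynomial has at most $e$ roots. For all large multiples $e$ of $e_0$, we obtain at least $c_0q/e$ irreducible polynomials of degree $e$ with property 2, where $c_0=c_0(b,d)>0$.

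Let $e_j$ be the least positive multiple of $e_0$ with $b^{e_j}\ge K_0w_j$, where $K_0\ge1$. Then $K_0w_j\le q_j\le b^{e_0}K_0w_j$, and so
$$\frac{q_j}{e_j}\ge\frac{K_0\,j}{C(1+\log K_0)}.$$
Fix $K_0=K_0(b,d)$ so large that the count above applies to every $e_j$ and that $c_0q_j/e_j\ge j$. We can then choose $P_1,P_2,\dots$ successively, each different from its predecessors. Properties 1 and 2 hold.

Since $\mathbb F_{q_j}=\mathbb F_b(\lambda_j)\subseteq\mathbb F_b(\xi_{j,r})\subseteq\mathbb F_{q_j}$, the polynomial $p_{j,r}$ has degree $e_j$. An automorphism of $\mathbb F_{q_j}$ taking $\xi_{j,r}$ to $\xi_{j,r'}$ fixes $\lambda_j$, and hence is the identity. So $p_{j,1},\dots,p_{j,d}$ are distinct.

All of them divide the monic polynomial $P_j\circ Q$ of degree $de_j$, so it equals their product. Finally, $P_i\circ Q$ and $P_j\circ Q$ are coprime for $i\ne j$. This proves property 3. $\square$

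## Appendix B: Proof of Lemma 8

We first let $s=1$. Write $\|\cdot\|$ for the norm of $L_2([0,1])$ and $|g|_\kappa^2=\sum_{\nu=1}^\kappa\|g^{(\nu)}\|^2$. For $\mathbf l\in\mathbb N_0^d$, let $l_{(1)}\ge\dots\ge l_{(d)}$ be the ordered entries and $S_\kappa(\mathbf l)=l_{(1)}+\dots+l_{(\kappa)}$.

**A single block.** We claim that
$$\|\Delta_{\mathbf l}g\|\le Cb^{-dS_\kappa(\mathbf l)}|g|_\kappa\qquad(\mathbf l\ne\mathbf 0,\ 1\le\kappa\le d).\tag{B.1}$$
This is the univariate case of [3, Lemma 5.2], and we include a short proof.

Let $\nu$ be the smaller of $\kappa$ and the number of nonzero entries of $\mathbf l$. Let $J$ index $\nu$ largest entries, and put $a_r=r+(l_r-1)d$ for $r\in J$. Let $M_a$ be the orthogonal projection which averages over the $a$th digit $x_a$ of $x$. It annihilates the range of $\Delta_{\mathbf l}$ when $a=a_r$. Hence
$$\Delta_{\mathbf l}=\Delta_{\mathbf l}\prod_{r\in J}(\mathrm{Id}-M_{a_r}).$$

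For $\mathbf c\in\{0,\dots,b-1\}^J$, put $y_r=(c_r-x_{a_r})b^{-a_r}$. The value of $\prod_{r\in J}(\mathrm{Id}-M_{a_r})g$ at $x$ is the mean over $\mathbf c$ of
$$\sum_{J'\subseteq J}(-1)^{|J'|}g\Big(x+\sum_{r\in J'}y_r\Big)=(-1)^\nu\prod_{r\in J}y_r\int_{[0,1]^J}g^{(\nu)}\Big(x+\sum_{r\in J}t_ry_r\Big)\,d\mathbf t.$$
All arguments lie in $[0,1]$ by convexity, and $|y_r|\le b^{d-dl_r}$.

For fixed $\mathbf c$ and $\mathbf t$, the argument of $g^{(\nu)}$ is a translate of $x$ on each of the $b^\nu$ sets on which the digits $x_{a_r}$ are constant. The integrand thus has norm at most $b^{\nu/2}\|g^{(\nu)}\|$ as a function of $x$. Minkowski's inequality gives (B.1).

**Part (ii).** Since $dS_\alpha(\mathbf l)\ge\alpha|\mathbf l|$, the sum in (ii) is at most
$$C|g|_\alpha^2\sum_{\mathbf l\ne\mathbf 0}b^{-2(\alpha-\theta)|\mathbf l|}\,|\mathbf l|_\infty^L,$$
and this series converges.

**Part (i).** We may assume that $g$ has mean zero. By Poincaré's inequality, $g$ has an extension to $H^\alpha(\mathbb R)$ with norm at most $C|g|_\alpha$.

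Split the extension as $\sum_{n\ge0}g_n$ by restricting its Fourier transform to $|y|\le1$ for $n=0$, and to $b^{d(n-1)}<|y|\le b^{dn}$ for $n\ge1$. Put $\varepsilon_n=\|g_n\|_{H^\alpha(\mathbb R)}$. Plancherel's theorem gives $\sum_n\varepsilon_n^2\le C|g|_\alpha^2$ and
$$\|g_n\|\le Cb^{-d\alpha n}\varepsilon_n,\qquad |g_n|_\alpha\le C\varepsilon_n,\qquad |g_n|_{\alpha+1}\le Cb^{dn}\varepsilon_n.$$

Write $\mathbf l=\mathbf o+(h,\dots,h)$, where $h\ge0$ and $\min_ro_r=0$, and put $D=|\mathbf o|_\infty$. Then
$$S_\alpha(\mathbf l)\le\alpha(h+D),\qquad S_{\alpha+1}(\mathbf l)\ge S_\alpha(\mathbf l)+h.$$
We use $\|\Delta_{\mathbf l}g_n\|\le\|g_n\|$, and (B.1) with $\kappa=\alpha$ and $\kappa=\alpha+1\le d$. These three estimates give
$$b^{dS_\alpha(\mathbf l)}\|\Delta_{\mathbf l}g_n\|\le C\varepsilon_n\min\big(b^{d\alpha(h+D-n)},\,1,\,b^{d(n-h)}\big).$$
The minimum is a function of $n-h$ whose sum over $\mathbb Z$ is at most $D+3$. Summing over $n$ and applying Young's convolution inequality, we obtain for each fixed $\mathbf o$
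$$\sum_{h:\,\mathbf l\neq\mathbf 0}b^{2dS_\alpha(\mathbf l)}\|\Delta_{\mathbf l}g\|^2\le C(D+3)^2|g|_\alpha^2 .$$

Since $1\le\alpha<d$, we also have
$$dS_\alpha(\mathbf l)-\alpha|\mathbf l|=\sum_{i\le\alpha<k}\big(l_{(i)}-l_{(k)}\big)\ge l_{(1)}-l_{(d)}=D.$$
At most $(D+1)^d$ vectors $\mathbf o$ have a given $D$, and $\delta(\mathbf l)=\max(1,D)$. The sum in (i) is therefore at most
$$C|g|_\alpha^2\sum_{D\ge0}(D+3)^{d+L+2}\,b^{-2D},$$
and this series converges.

**Several variables.** In both parts we have proved an inequality of the form
$$\sum_{\mathbf l\in\mathbb N_0^d\setminus\{\mathbf 0\}}\phi(\mathbf l)\|\Delta_{\mathbf l}g\|^2\le C\sum_{\nu=1}^\alpha\|g^{(\nu)}\|^2.\tag{B.2}$$
If $u(\mathbf l)=u$, then $\Delta_{\mathbf l}f=\big(\bigotimes_{j\in u}\Delta_{\mathbf l_j}\big)f_u$. The projection in one variable commutes with weak derivatives in the others.

Apply (B.2) in one variable $x_j$, $j\in u$, for almost every value of the remaining variables, and integrate over them. Repeating this for each $j\in u$ gives
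$$\sum_{\mathbf l:\,u(\mathbf l)=u}\sigma_{\mathbf l}^2(f)\prod_{j\in u}\phi(\mathbf l_j)\le C^{|u|}\sum_{\boldsymbol\nu\in\{1,\dots,\alpha\}^u}\|\partial^{\boldsymbol\nu}f_u\|_{L_2}^2=C^{|u|}|f|_{u,\alpha}^2.\qquad\square$$
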